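# The Size of Convex Programs for Peak Estimation with Incommensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how large a convex program must be in order to describe the occupation measures of a Delay Differential Equation (DDE) to accuracy $\epsilon$. The answer depends on the arithmetic of the delays. Polynomial size in $1/\epsilon$ suffices for all systems if and only if the delays are commensurate. For two delays with any irrational ratio, the worst-case size is $\exp(\epsilon^{-\beta})$ with the sharp exponent $\beta=1/3$. For input-driven systems and almost every choice of $r$ delays, the sharp exponent is $(r-1)/(r+1)$. The upper bounds are attained by Linear Programs (LPs). The lower bounds are unconditional, apply to all Semidefinite Programs (SDPs), and hold already for linear dynamics. They rule out uniform polynomial convergence rates for every moment-Sum of Squares (SOS) hierarchy in finitely many variables.

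## 1 Introduction

This paper studies the size of convex programs that bound extreme values along trajectories of a DDE. Given delays $0<\tau_1<\dots<\tau_r$ and a cost $c=(p,J)$, the problem of interest is

$$
\begin{aligned}
P(c)=\sup_{t^*\in[0,T],\ x_h,\ w}\ & p(x(t^*))+\int_0^{t^*}J(z(t))\,dt\\
& \dot x(t)=f(z(t)),\qquad x=x_h\ \text{ on }[-\tau_r,0],\\
& z(t)=\big(t,\,x(t),\,x(t-\tau_1),\dots,x(t-\tau_r),\,w(t)\big).
\end{aligned}\tag{1}
$$

Here $x_h$ is the history and $w$ is an input. Peak estimation is the case $J=0$.

Miller, Korda, Magron and Sznaier [1] bound such problems using the occupation measure of $z(\cdot)$. This measure has finitely many variables, even though the state of a DDE is a function. The resulting SDPs therefore have polynomial size in the relaxation order. The authors of [1] expect their program to be conservative when there are several delays. We ask what it costs to remove the conservatism: *how large must any convex description of these measures be, if it is accurate to $\epsilon$?*

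For ordinary differential equations, occupation-measure programs are exact under standard assumptions [2], and their moment-SOS approximations converge [3, 4]. The classical literature on delays studies whether a relaxation is exact [5, 6]. Hierarchies with a growing number of variables are available for some infinite-dimensional systems [7]. These works do not bound the size of arbitrary formulations from below, and we know of no earlier bound of that kind for DDEs.

Size lower bounds in combinatorial optimization rest on matrix factorizations [8, 9]. For constraint satisfaction they include the bounds of [10, 11] and the exponential SDP bounds of Kothari and Lin [12]; see also [13, 14]. We transfer a bound of this type to a fixed linear DDE, using permutation routing in the manner of Beneš [15]. Our upper bounds use the method of steps [16], LPs for problems of small width [17], and a Rokhlin-tower decomposition in the spirit of Baker's technique [18].

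This paper contributes:

- LP formulations of (1), built from a time-dependent perturbation of the delays;
- lower bounds for all SDP formulations, with matching exponents;
- limits on the convergence rate of moment-SOS hierarchies and on the running time of peak estimation.

Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 derives consequences, and Section 7 concludes. Appendix A proves the rank bound used in Section 5.

## 2 Preliminaries

### 2.1 Notation

The symbol $|\cdot|$ denotes the maximum norm of a vector or the size of a finite set, and $a^+=\max(a,0)$. For a function $g$, the norm $\|g\|$ is the larger of its supremum norm and its Lipschitz constant. We set $\|c\|=\max(\|p\|,\|J\|)$. A function is Piecewise Continuous (PC) if it is continuous outside a finite set. The letter $C$ denotes positive constants that may change between occurrences. They may depend on the system and on exponent tolerances, but not on the accuracy.

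### 2.2 Time Delays

The delays are **commensurate** if all ratios $\tau_i/\tau_j$ are rational. They are of **Roth type** if $r\ge2$ and, for every $\eta>0$, there is a $C$ such that

$$|k\cdot\tau|\ge C^{-1}|k|^{-(r-1)-\eta}\qquad\forall k\in\mathbb Z^r\setminus\{0\}.\tag{2}$$

Almost every $\tau$ is of Roth type, by the Borel–Cantelli lemma. Algebraic delays that are linearly independent over $\mathbb Q$ are of Roth type by Schmidt's theorem [19].

### 2.3 Occupation Measures

A stopped trajectory has a peak measure $\mu_p=\delta_{x(t^*)}$. Its joint occupation measure $\bar\mu$ is the pushforward of Lebesgue measure on $[0,t^*]$ under $z(\cdot)$. The objective of (1) equals $\langle p,\mu_p\rangle+\langle J,\bar\mu\rangle$, so $P$ is the support function of the set of pairs $(\mu_p,\bar\mu)$.

### 2.4 Semidefinite Factorizations

A **spectrahedron of size $S$** is a subset of a Euclidean space defined by linear equations and one $S\times S$ linear matrix inequality. The diagonal case is a polyhedron with $S$ inequalities. The Positive Semidefinite (PSD) rank of a matrix $M$ is the least $\varrho$ such that $M_{ij}=\operatorname{tr}(F_iG_j)$ for PSD matrices $F_i,G_j$ of size $\varrho$.

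**Lemma 2.1** ([8, 9]). *Take finitely many points in a linear image of a spectrahedron of size $S$, and finitely many affine functions that are nonnegative on that image. The matrix of their values has PSD rank at most $S+1$.*

## 3 Convex Formulations

### 3.1 Assumptions

A *system* consists of the data of (1) other than the cost. We require:

- **A1** The state set $X\subset\mathbb R^n$ and input set $W$ are compact boxes, $X_0\subseteq X$ is compact and nonempty, and $T\ge2\tau_r$.
- **A2** The function $f$ is Lipschitz on $[0,T]\times X^{r+1}\times W$, and all admissible trajectories stay in $X$ on $[0,T]$.
- **A3** The system belongs to one of two classes.
  - *History-driven:* $W=\{0\}$, and $x_h$ is any PC function with values in $X_0$.
  - *Input-driven:* $x_h$ is any constant in $X_0$, and $w$ is any PC function with values in $W$.

The first class is the graph-constrained setting of [1] with $H_0=[-\tau_r,0]\times X_0$. The second corresponds to the uncertain and controlled systems of [1].

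### 3.2 Size of a Formulation

**Definition 3.1.** An **$\epsilon$-formulation** of a system is a nonempty spectrahedron $\mathcal Q$, together with affine objectives $\lambda_c$ that depend linearly on $c$, such that

$$\Big|\sup_{\mathbf m\in\mathcal Q}\lambda_c(\mathbf m)-P(c)\Big|\le\epsilon\|c\|\qquad\text{for all Lipschitz costs }c.$$

The least size of an $\epsilon$-formulation is $S_{\rm SDP}(\epsilon)$. The least size with $\mathcal Q$ a polyhedron is $S_{\rm LP}(\epsilon)\ge S_{\rm SDP}(\epsilon)$.

This definition retains two features of a moment program: the feasible set does not depend on the cost, and the cost enters linearly. The variables and constraints are otherwise arbitrary.

**Theorem 3.2.** *Assume A1–A3, let $\eta>0$, and put $\beta=(r-1)/(r+1)$.*

**(a)** *If the delays are commensurate, every system has $S_{\rm LP}(\epsilon)\le\epsilon^{-C}$ for all small $\epsilon$.*

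**(b)** *If $r=2$, every system has $S_{\rm LP}(\epsilon)\le\exp\big(C\epsilon^{-1/3}\log(1/\epsilon)\big)$ for all small $\epsilon$.*

**(c)** *If the delays are not commensurate, each class contains a linear system with $S_{\rm SDP}(\epsilon)\ge\exp(\epsilon^{-1/3+\eta})$ along a sequence $\epsilon\to0$.*

**(d)** *If the delays are of Roth type, every input-driven system has $S_{\rm LP}(\epsilon)\le\exp(\epsilon^{-\beta-\eta})$ for all small $\epsilon$. Each class contains a linear system with $S_{\rm SDP}(\epsilon)\ge\exp(\epsilon^{-\beta+\eta})$ for all small $\epsilon$.*

The linear systems in (c) and (d) do not depend on $\epsilon$. Their dimension depends on $\eta$.

## 4 Upper Bounds

This section builds an LP by sampling (1) and folding time onto a circle of length $\sigma$. For (a), let $\sigma$ be a common divisor of the delays. For (b) and (d), let $\sigma=\tau_r-\tau_{r-1}$. In each case the system is input-driven, or all differences $\tau_i-\tau_j$ lie in $\sigma\mathbb Z$.

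### 4.1 Sampled Program

For a large integer $N$, put $h=\sigma/N$ and $a_i=\lfloor\tau_i/h\rfloor$. Elements of $\mathbb Z_N$ are called **phases**. A **perturbation** consists of maps $e_i:\mathbb Z_N\to\{0,1,2,\dots\}$ with

$$\sum_{i,s}e_i(s)\le CN.\tag{3}$$

It lengthens the $i$-th delay by $e_i(s)$ steps at phase $s$. The **stencil** of $s$ is

$$\mathcal S_s=\{s,s+1\}\cup\{s-a_i-e_i(s):i=1,\dots,r\}\subseteq\mathbb Z_N.$$

Given an ordering $s_1,\dots,s_N$ of the phases, a phase is **active** at step $j$ if it lies in $\mathcal S_{s_l}\cap\mathcal S_{s_{l'}}$ for some $l\le j\le l'$. The **width** is the largest number of phases that are active at one step.

**Lemma 4.1.** *A perturbation with an ordering of width $\Omega$ yields a polyhedral $(C/N)$-formulation of size at most $N^{C\Omega}$.*

*Proof.* **Folding.** Collect the free function into $u:[0,\sigma)\to U$, by setting

$$u(s)=(w(s+j\sigma))_{0\le j\le T/\sigma}\qquad\text{or}\qquad u(s)=(x_h(s+j\sigma-\tau_r))_{0\le j\le\tau_r/\sigma}$$

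according to the class. Entries whose time lies outside $[0,T]$, respectively $[-\tau_r,0)$, are unused free entries. Thus $U$ is a fixed power of $W$ or $X_0$, and $u$ is an arbitrary PC function. With $\tilde x(t)=x(t^+)$, the choice of $\sigma$ gives

$$z(t)=\zeta\big(t,\tilde x(t),\tilde x(t-\tau_1),\dots,\tilde x(t-\tau_r),u(t\bmod\sigma)\big).$$

The map $\zeta$ only selects coordinates. Its selection rule changes only at the times $\tau_i$ and at multiples of $\sigma$.

**Sampling.** Let $M=\lfloor T/h\rfloor$ and $K=(n+1)\lceil T/\sigma\rceil+1$. A *sampled trajectory* consists of:

- a stopping index $k^*\in\{0,\dots,M\}$;
- points $x_0,\dots,x_M$ of a fixed $h^2$-net of $X$, with $x_0$ within $h^2$ of $X_0$;
- probability measures $\omega_s$, $s\in\mathbb Z_N$, each with at most $K$ atoms in a fixed $h$-net of $U$ and with weights in $N^{-1}\mathbb Z$.

Put $k_i=(k-a_i-e_i(k))^+$ and $z_k(u)=\zeta(kh,x_k,x_{k_1},\dots,x_{k_r},u)$. We require

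$$x_{k+1}=\Big[x_k+h\int f(z_k(u))\,d\omega_k(u)\Big],\qquad 0\le k<M,\tag{4}$$

where $[\cdot]$ projects onto $X$ and rounds to the net. The *value* of the sampled trajectory is

$$p(x_{k^*})+h\sum_{k<k^*}\int J(z_k(u))\,d\omega_k(u).$$

**Accuracy.** Let $\|c\|\le1$ and take a true trajectory. Let $\bar\omega_s$ be the distribution of $u$ on $[sh,(s+1)h)$, and form $\bar z_k$ from the exact samples $x(kh)$. Since $\tilde x$ is Lipschitz, for $g\in\{f,J\}$ we have

$$\sum_{k<M}\Big|\int_{kh}^{(k+1)h}g(z(t))\,dt-h\int g(\bar z_k)\,d\bar\omega_k\Big|\le Ch+Ch^2\sum_{k,i}(1+e_i(k))\le Ch.\tag{5}$$

The first term accounts for the steps that contain some $\tau_i$.

By Carathéodory's theorem, $\bar\omega_s$ can be replaced by a measure with $K$ atoms while preserving the integrals of $f(\bar z_k)$ and $J(\bar z_k)$ for all $k\equiv s$. Round its atoms and weights to obtain $\omega_s$. Each integral changes by $O(h)$, so (5) remains valid with $\omega$ in place of $\bar\omega$.

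Run (4) from $x_0=[x(0)]$. The errors $\mathcal E_k=\max_{j\le k}|x_j-x(jh)|$ satisfy

$$\mathcal E_{k+1}\le(1+Ch)\mathcal E_k+\gamma_k,\qquad\sum_k\gamma_k\le Ch.$$

Hence $\mathcal E_M\le Ch$. With $k^*=\lfloor t^*/h\rfloor$, the true and sampled values differ by at most $Ch$.

Conversely, given a sampled trajectory, choose $x(0)\in X_0$ within $h^2$ of $x_0$, choose a piecewise constant $u$ with $\bar\omega_s=\omega_s$, and put $t^*=k^*h$. The same estimates apply. The best sampled value is therefore within $Ch$ of $P(c)$.

**The LP.** Give phase $s$ the label $(\omega_s,(x_k)_{k\equiv s})$, which has at most $N^C$ possible values. The equations (4) and the value terms with $k\equiv s$ involve only $k^*$ and the labels on $\mathcal S_s\cup\{0\}$.

Form a layered graph. A node of layer $j$ specifies $k^*$, the label of phase $0$, and the labels of all phases active at step $j$, subject to (4) for $k\equiv s_j$. Join nodes of consecutive layers when their common data agree. Every phase is active on an interval of steps, so paths through all layers correspond exactly to sampled trajectories.

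The value is a sum of node weights that are linear in $c$. The unit flows through this graph form the convex hull of its paths, and they are described by one inequality per arc. There are at most $N^{C\Omega}$ arcs. ∎

For commensurate delays, $a_i\equiv0\pmod N$. The zero perturbation with the natural ordering then has width at most $3$. This proves Theorem 3.2(a).

### 4.2 Tower Decomposition

Now let $\sigma=\tau_r-\tau_{r-1}$ and $d=r-1$. Since $a_r=a_{r-1}+N$, we take $e_r=e_{r-1}$ and consider only $a=(a_1,\dots,a_d)$. For integers $1\le L\le H$, define

$$\iota(j,k)=j+k\cdot a\in\mathbb Z_N,\qquad B_l=\{\iota(j,k):j\in\mathbb Z,\ k\in\mathbb Z^d,\ |j|\le lH,\ |k|\le lL\}.$$

The next lemma cuts the phases into tiles. A delayed value that crosses between tiles is read from a grid that is $L$ times coarser.

**Lemma 4.2.** *Suppose that $\iota$ is injective on $\{|j|\le3H,\ |k|\le3L\}$. Let $o_1+B_1,\dots,o_G+B_1$ be a maximal disjoint family of translates, numbered in any way. There exist a perturbation, a partition of $\mathbb Z_N$ into tiles $\mathcal T_g$, sets of "ports" $\mathcal P_g$, and an ordering that treats $\mathcal T_1,\dots,\mathcal T_G$ in turn, such that:*

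1. *$|\mathcal P_g|\le C(HL^{d-2}+L^d)$;*
2. *$\mathcal P_g$ and all stencils of phases in $\mathcal T_g$ lie in $o_g+B_3$;*
3. *at each step, at most $CL^d$ active phases are not ports.*

*Proof.* Disjointness gives $G\le N/(HL^d)$. Maximality shows that the sets $o_g+B_2$ cover $\mathbb Z_N$. Put a phase in $\mathcal T_g$ if $o_g+B_2$ is the first of these sets that contains it. Let $\mathcal P_g$ consist of the phases $o_g+\iota(j,k)$ of the following two kinds:

$$j\in L\mathbb Z,\ \ |j|\le3H,\ \ |k|\in\{2L,2L+1\};\qquad\qquad |j|\in\{2H,2H+1\},\ \ |k|\le2L.$$

Property 1 follows by counting.

Set $e_i(s)=0$ when $s$ and $s-a_i$ share a tile. Otherwise let $g$ be the smaller of their tile indices. The set $o_g+B_2$ contains exactly one of the two phases, so

$$s-a_i=o_g+\iota(j,k),\qquad|j|\le2H,\quad|k|\in\{2L,2L+1\}.$$

Set $e_i(s)=j\bmod L$. Then $s-a_i-e_i(s)$ is a port of the first kind. At most $CGHL^{d-1}\le CN/L$ pairs $(i,s)$ are perturbed, each by less than $L$. This proves (3). Property 2 follows from $L\le H$.

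In the same way, if $s$ and $s+1$ lie in different tiles, then $s+1$ is a port of the second kind.

Order each tile by its coordinate $j$. By injectivity, a non-port phase of $\mathcal T_g$ with coordinate $j$ occurs only in stencils of phases of $\mathcal T_g$ with coordinate $j-1$ or $j$. At most $2(4L+1)^d$ such phases are active at once. ∎

### 4.3 Choice of Parameters

*Proof of the upper bound in Theorem 3.2(d).* We may assume $\eta<1$. Take $L=\lceil N^{1/(d+2)}\rceil$ and $H=\lceil L^{2-\eta}\rceil$. Write $|\cdot|_N$ for the distance to $N\mathbb Z$. For large $N$ and $0<|k|\le6L$, condition (2) gives

$$|k\cdot a|_N\ge C^{-1}NL^{-d-\eta/2}-6dL>6H.$$

Also $N>6H$, so Lemma 4.2 applies. Counting every port as active gives

$$\Omega\le C(L^d+N/L^2+N/H)\le CL^{d+\eta}.$$

Since $d/(d+2)=\beta$, Lemma 4.1 with $N$ of order $1/\epsilon$ proves the claim. ∎

*Proof of Theorem 3.2(b).* Here $d=1$. Let $L=\lceil N^{1/3}\rceil$. By Lemma 4.1 it suffices to achieve width $O(L)$.

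Choose $q\in\{1,\dots,6L\}$ to minimize $\Gamma=|qa_1|_N$. The pigeonhole principle gives $\Gamma\le N/(6L)\le L^2$. Put $\chi(s)=qs\bmod N$. The preimage under $\chi$ of an arc of $l$ phases has at most $l+q$ elements.

*Case $\Gamma<7L$.* Use the zero perturbation, and order the phases by $\chi(s)\in\{0,\dots,N-1\}$. The set $\chi(\mathcal S_s)$ lies within circular distance $7L$ of $\chi(s)$. An active phase therefore has its $\chi$-value within $7L$ of the current value or of $0$. There are $O(L)$ such phases.

*Case $\Gamma\ge7L$.* Put $H=\lfloor\Gamma/7\rfloor\in[L,L^2]$. Since $6H<\Gamma$, Lemma 4.2 applies. Number the translates by increasing $\chi(o_g)$.

The set $\chi(B_3)$ lies within $\Lambda=3Hq+3L\Gamma\le60LH$ of $0$. By property 2, a port in $\mathcal P_g$ can be active during tile $g'$ only if $\chi(o_g)$ is within $2\Lambda$ of $\chi(o_{g'})$ or of $0$. The corresponding sets $o_g+B_1$ are disjoint, have at least $LH$ elements each, and lie in the preimage of two arcs of length $O(LH)$. Hence there are $O(1)$ such indices $g$. Each contributes $O(H/L+L)=O(L)$ ports, and property 3 bounds the remaining active phases. ∎

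## 5 Lower Bounds

This section encodes constraint satisfaction problems in the running cost of a fixed linear system.

### 5.1 Test Systems

Select $d\ge1$ delays $\tau'=(\tau'_1,\dots,\tau'_d)$ from $\tau_1,\dots,\tau_{r-1}$. Fix an integer $m\ge1$ and put $n'=m(12d-5)$. The test systems have a state $y\in[-T,T]^{n'}$ and dynamics

$$
\begin{aligned}
&\text{input-driven:}&&\dot y=w,&&W=[-1,1]^{n'},\quad X_0=\{0\};\\
&\text{history-driven:}&&\dot y(t)=v(t-\tau_r),\quad\dot v=0,&&X_0=\{0\}\times[-1,1]^{n'}.
\end{aligned}\tag{6}
$$

In the second system, $v\in[-1,1]^{n'}$ is an additional state. In both systems $\dot y(t)$ is a block of coordinates of $z(t)$. Every piecewise linear 1-Lipschitz curve $y$ on $[0,\tau_r]$ with $y(0)=0$ is attainable.

For $L\ge2$ and $k\in\mathcal K=\{0,\dots,L-1\}^d$, define

$$s_k=k\cdot\tau'\bmod\tau_r,\qquad\ell=\min_{k'\in\mathbb Z^d,\ 0<|k'|<L}\operatorname{dist}(k'\cdot\tau',\tau_r\mathbb Z),\qquad\delta=\frac{\ell}{4(L+2)}.$$

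Assume $0<\delta\le1$. The **rows** $[s_k,s_k+\ell)$ are disjoint subsets of $[0,\tau_r)$. The **body** of row $k$ is $I_k=s_k+[4\delta,\ell-4\delta]$. It is divided into $L$ **cells** of length $4\delta$, numbered $\gamma=0,\dots,L-1$.

Let $\mathbf 1_i$ be the $i$-th unit vector, and suppose $k,k+\mathbf 1_i\in\mathcal K$. For $0\le s<\ell$, the time $t=s_k+s+\tau'_i$ is at most $T$, and

$$s_k+s=t-\tau'_i,\qquad s_{k+\mathbf 1_i}+s\in\{t,\ t-\tau_r\}.\tag{7}$$

A running cost can therefore compare the values of $y$ at equal offsets in neighbouring rows.

### 5.2 Encoding Constraints

Let $\mathcal A=\{1/R,2/R,\dots,1\}^m$ be an alphabet. Consider $V$ variables and $E$ clauses, where each clause has three slots and each slot names a variable. Suppose that $3E\le L^d$ and that each variable fills at most $\Delta$ slots. Given tables $\phi_e:\mathcal A^3\to\mathbb R$ and an assignment $b\in\mathcal A^V$, let $\Phi_\phi(b)$ be the sum of the $E$ table entries selected by $b$.

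**Lemma 5.1.** *There are a number $\kappa$, a running cost $J_0$, and running costs $J_\phi$ depending linearly on $\phi$, such that for all tables with $|\phi|\le1$,*

$$\|J_0+J_\phi\|\le C\Delta R,\qquad P(0,J_0+J_\phi)=\kappa+\delta^2\max_b\Phi_\phi(b).$$

*Proof.* **Routing.** Assign distinct rows to the slots, and regard each unused row as the only slot of a dummy variable. Let $\pi_1$ be a permutation of $\mathcal K$ that cycles through the slots of each variable. Let $\pi_2$ and $\pi_3$ be permutations that send the first slot $k^e$ of each clause $e$ to its second and third slots.

Every permutation $\pi$ of $\mathcal K$ is a product $\theta_1\circ\dots\circ\theta_{2d-1}$ of permutations that each change only one coordinate [15]. To see this, join the line through $k$ in direction $1$ to the corresponding line through $\pi(k)$. This gives an $L$-regular bipartite multigraph, which has a proper edge colouring with $L$ colours. Move each point along its line to the position given by its colour. Then permute each layer by induction on $d$, and finally move along the destination line.

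Split $y/\delta$ into $12d-5$ blocks of $m$ coordinates. One block is the base register $Y^0$. For each of $\pi_1,\pi_2,\pi_3$, make a chain of $2d-1$ **stages** starting from $Y^0$, one for each of the factors $\theta_1,\dots,\theta_{2d-1}$ in that order. A stage with factor $\theta$ and direction $i$ has a source register $Y$ (the preceding one), a new target register $Y'$, and a new block $G$ called its bus. Its purpose is to copy $Y$ in row $\theta(k)$ to $Y'$ in row $k$. Denote the last registers of the three chains by $Y^1,Y^2,Y^3$.

**Penalty.** Write $Y_k(s)=Y(s_k+s)$ and $\rho(a,a')=\min(1,|a-a'|)$. Define

$$\langle g\rangle_\gamma=\delta^{-2}\int(\delta-|s-4\delta\gamma-6\delta|)^+g(s)\,ds,\qquad \operatorname{Var}_k(Y)=\int\Big(1-\frac{\operatorname{dist}(t,I_k)}{\delta}\Big)^+|\dot Y(t)|\,dt.$$

The first expression is a probability average over the middle half of cell $\gamma$. The second bounds the variation of $Y$ on $I_k$. Set

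$$
\begin{aligned}
\Pi={}&\sum_k\sum_{\text{registers }Y}\operatorname{Var}_k(Y)+\sum_k\big\langle\rho(Y^0_k,\mathcal A)+\rho(Y^0_k,Y^1_k)\big\rangle_0\\
&+\sum_{\text{stages}}\Big(\sum_k\langle\rho(G_k,Y_k)\rangle_{k_i}+\sum_k\langle\rho(G_k,Y'_k)\rangle_{\theta(k)_i}+\sum_{k:\,k_i<L-1}\sum_\gamma\langle\rho(G_k,G_{k+\mathbf 1_i})\rangle_\gamma\Big).
\end{aligned}
$$

By (7), each term of $\delta^2\Pi$ is the integral of a function of $z(t)$. That function is a product of two factors:

- a 1-Lipschitz function of time, bounded by $\delta$;
- a $(2/\delta)$-Lipschitz function of the remaining coordinates, bounded by $1$.

Only boundedly many terms are nonzero at any time. Hence $\delta^2\Pi=\int_0^TJ_\Pi(z(t))\,dt$ with $\|J_\Pi\|\le C$.

**Reward.** Extend each table by

$$\tilde\phi_e(a)=\sum_{a'\in\mathcal A^3}\phi_e(a')(1-2R|a-a'|)^+.$$

When $|\phi|\le1$, this extension is bounded by $1$ and is $2R$-Lipschitz. Put

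$$F_\phi=\sum_e\big\langle\tilde\phi_e(Y^0_{k^e},Y^2_{k^e},Y^3_{k^e})\big\rangle_0.$$

As above, $\delta^2F_\phi=\int_0^TJ_\phi(z(t))\,dt$, where $J_\phi$ is linear in $\phi$ and $\|J_\phi\|\le CR$.

**From assignments to trajectories.** Given $b$, let $Y^0$ hold in each row the letter of that row's variable. Let each target register hold the letter that it is meant to copy. Registers move linearly from and to zero during the first and last $\delta$ of each row.

In the middle half of cell $\gamma$ of row $k$, let each bus hold the source letter of the row obtained from $k$ by replacing $k_i$ with $\gamma$. The bus moves from and to zero in the outer quarters of the cell. All blocks vanish elsewhere. The resulting $y$ is 1-Lipschitz, and it has $\Pi=0$ and $F_\phi=\Phi_\phi(b)$.

**From trajectories to assignments.** Take any trajectory, and let $\hat Y_k$ be the value of a register at the left end of $I_k$. Fix a stage and a row $k$, and put $\gamma=\theta(k)_i$. Apply the triangle inequality at each offset in cell $\gamma$, and average:

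$$
\begin{aligned}
\rho(\hat Y'_k,\hat Y_{\theta(k)})\le{}&\operatorname{Var}_k(Y')+\langle\rho(Y'_k,G_k)\rangle_\gamma+\sum_l\langle\rho(G_l,G_{l+\mathbf 1_i})\rangle_\gamma\\
&+\langle\rho(G_{\theta(k)},Y_{\theta(k)})\rangle_\gamma+\operatorname{Var}_{\theta(k)}(Y).
\end{aligned}
$$

Here $l$ runs along the line through $k$ in direction $i$. Different rows on one line use different cells $\gamma$, because $\theta$ is a permutation. Summing over $k$ therefore gives $\sum_k\rho(\hat Y'_k,\hat Y_{\theta(k)})\le\Pi$. Composing the stages gives

$$\sum_k\rho(\hat Y^j_k,\hat Y^0_{\pi_j(k)})\le(2d-1)\Pi,\qquad j=1,2,3.\tag{8}$$

Together with the first line of $\Pi$, this implies

$$\sum_k\big(\rho(\hat Y^0_k,\mathcal A)+\rho(\hat Y^0_k,\hat Y^0_{\pi_1(k)})\big)\le C\Pi.$$

Give each variable a letter nearest to $\hat Y^0$ at one of its slots. Call this assignment $b$, and let $b(k)$ be the letter of the variable in row $k$. The cycles of $\pi_1$ have length at most $\Delta$, so $\sum_k\rho(\hat Y^0_k,b(k))\le C\Delta\Pi$. Using (8), the variation terms, and the bounds on $\tilde\phi_e$, we obtain

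$$F_\phi\le\Phi_\phi(b)+C_1\Delta R\,\Pi$$

for a constant $C_1$.

The two directions show that the supremum of $F_\phi-C_1\Delta R\,\Pi$ over trajectories equals $\max_b\Phi_\phi(b)$. Set $J_0=\Delta R(C_2-C_1J_\Pi)$, with $C_2$ large enough that $J_0+J_\phi\ge0$ whenever $|\phi|\le1$. Then $t^*=T$ is optimal, and the lemma holds with $\kappa=C_2\Delta RT$. ∎

### 5.3 Rank Bound

For $\xi\in\{\pm1\}^{V\times\mathcal A}$ and $b\in\mathcal A^V$, write $\xi_b=(\xi_{1,b_1},\dots,\xi_{V,b_V})$.

**Lemma 5.2.** *There is an integer $K_0$ with the following property. For every large $V$ there is a polynomial $\mathcal I$ on $\{\pm1\}^V$ that is a sum of $E=K_0V$ signed cubic monomials, has each variable in at most $\log V$ monomials, and satisfies $|\mathcal I|\le E/4$. Whenever $|\mathcal A|\ge V^2$, the matrix*

$$M_{b,\xi}=\tfrac12-\mathcal I(\xi_b)/E$$

*has PSD rank at least $2^V$.*

Exponential bounds for such pattern matrices are due to Kothari and Lin [12], and we claim no novelty for this lemma. Appendix A proves the version needed here.

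**Lemma 5.3.** *There is a constant $C$ such that, for large $L$, both systems (6) satisfy*

$$S_{\rm SDP}(\epsilon)\ge\exp(L^d/C)\qquad\text{whenever}\qquad0<\epsilon\le\frac{\ell^2L^{d-2-2d/m}}{C\log L}.$$

*Proof.* Let $V=\lfloor L^d/(3K_0)\rfloor$, $R=\lceil V^{2/m}\rceil$ and $\Delta=\log V$. Use the monomials of $\mathcal I$ as the clauses in Lemma 5.1. The tables form a space of dimension $D_0=ER^{3m}$, and $\Phi_\phi(b)=\langle\phi,\chi_b\rangle$ for vectors $\chi_b\in\{0,1\}^{D_0}$.

Take an $\epsilon$-formulation of size $S$. Define affine maps $\lambda^0$ and $\lambda^1$ on $\mathcal Q$ by

$$\lambda^0=\delta^{-2}(\lambda_{(0,J_0)}-\kappa),\qquad\langle\phi,\lambda^1\rangle=\delta^{-2}\lambda_{(0,J_\phi)}.$$

With $\epsilon'=C\Delta R\epsilon/\delta^2$, Lemma 5.1 gives

$$\Big|\sup_{\mathcal Q}\big(\lambda^0+\langle\phi,\lambda^1\rangle\big)-\max_b\Phi_\phi(b)\Big|\le\epsilon'\qquad\forall\,|\phi|\le1.\tag{9}$$

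The hypothesis on $\epsilon$, with a large enough constant, ensures that $3\epsilon'\le E/4$.

For each $b$, the minimax theorem over the compact cube $|\phi|\le1$ and (9) give

$$\sup_{\mathcal Q}\big(\lambda^0-\|\lambda^1-\chi_b\|_1\big)=\min_{|\phi|\le1}\sup_{\mathcal Q}\big(\lambda^0+\langle\phi,\lambda^1-\chi_b\rangle\big)\ge-\epsilon'.$$

Every $\chi_b$ therefore lies in the set

$$\mathcal Q'=\{\chi:\ \|\chi-\lambda^1(\mathbf m)\|_1\le\lambda^0(\mathbf m)+2\epsilon'\ \text{ for some }\mathbf m\in\mathcal Q\}.$$

This set is a linear image of a spectrahedron of size $S+2D_0+1$. By (9), each $\chi\in\mathcal Q'$ satisfies $\langle\phi,\chi\rangle\le\max_b\Phi_\phi(b)+3\epsilon'$ for all $|\phi|\le1$.

For each $\xi$, the function $b\mapsto\mathcal I(\xi_b)$ equals $\Phi_{\phi^\xi}$ for tables $\phi^\xi$ with entries $\pm1$. Its maximum is at most $E/4$. Hence the affine function $\frac12-\langle\phi^\xi,\cdot\rangle/E$ is nonnegative on $\mathcal Q'$, and its value at $\chi_b$ is $M_{b,\xi}$. Lemmas 2.1 and 5.2 give $S+2D_0+2\ge2^V$. The claim follows because $D_0$ is polynomial in $V$. ∎

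*Proof of Theorem 3.2(c) and of the lower bound in (d).* Fix $\eta'>0$ and $m\ge2d/\eta'$. For every large $L$ such that

$$\ell\ge C^{-1}L^{-d-\eta'},\tag{10}$$

Lemma 5.3 gives $S_{\rm SDP}(\epsilon)\ge\exp(L^d/C)$ for all $\epsilon\le L^{-d-2-4\eta'}$.

For (d), take $d=r-1$. Condition (2) gives (10) for all $L$. Choose $L=\lfloor\epsilon^{-1/(d+2+4\eta')}\rfloor$, with $\eta'$ small in terms of $\eta$.

For (c), take $d=1$ and a delay $\tau'$ with $\tau'/\tau_r$ irrational. If $L\ge2$ is a continued-fraction denominator of this ratio, then $\ell\ge\tau_r/(2L)$. Thus (10) holds for infinitely many $L$. Take $\epsilon=L^{-3-4\eta'}$ along these values, again with $\eta'$ small. ∎

## 6 Consequences

### 6.1 Moment-SOS Hierarchies

Call a sequence of SDPs a **polynomial-size hierarchy** if its order-$k$ program has size $k^{O(1)}$, a nonempty feasible set independent of the cost, and an objective that is linear in polynomial costs of degree at most $2k$. The moment programs of [1] have this form. They keep it after adding any fixed number of measures and variables, together with their Liouville or consistency equations.

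**Corollary 6.1.** *Let the delays be incommensurate and let $0<\eta<1/2$. Each class contains a linear system with the following property. For every polynomial-size hierarchy and infinitely many orders $k$, some polynomial cost with $\|c\|\le1$ and degree at most $(\log k)^7$ has error at least $(\log k)^{-3-\eta}$.*

*Proof.* Tensor Bernstein approximation of total degree at most $(\log k)^7$ is linear. It increases $\|c\|$ by at most a constant factor, and its uniform error is at most $C(\log k)^{-7/2}\|c\|$.

Suppose that the conclusion fails for all large $k$. Composing the order-$k$ objective with this approximation gives a $C(\log k)^{-3-\eta}$-formulation of size $k^{O(1)}$. Then $S_{\rm SDP}(\epsilon)\le\exp(C\epsilon^{-1/(3+\eta)})$ for all small $\epsilon$. This contradicts Theorem 3.2(c), applied with a sufficiently small tolerance. ∎

For two delays the power $3$ is optimal. By Theorem 3.2(b), LPs of size $k$ achieve error $O\big((\log\log k/\log k)^3\big)$.

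### 6.2 Computational Complexity

A running cost becomes a peak objective after adding one integrator state. The same exponent therefore bounds the time needed to compute a single peak value, under the Exponential Time Hypothesis (ETH) that 3-SAT has no subexponential algorithm.

**Corollary 6.2.** *Assume ETH. Let $r\ge2$ delays be algebraic and linearly independent over $\mathbb Q$, and let $T=2\tau_r$. There are a dimension, a state box and a bound on $\|f\|$ for which the following holds. For any $0<\eta<\beta$, no algorithm with evaluation access to $f$ computes the peak of a state coordinate to within $\epsilon$ in time $\exp(\epsilon^{-\beta+\eta})$ for all such history-driven systems.*

*Proof.* Sparsification [20] and Dinur's quasilinear PCP theorem [21] imply the following under ETH. For some fixed alphabet, degree bound and $\gamma>0$, satisfiable systems of $E$ binary constraints cannot be distinguished from systems with optimum at most $(1-\gamma)E$ in time $\exp(E^{1-\eta'})$, for any $\eta'>0$.

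Apply Lemma 5.1 with $m=1$, bounded $R$ and $\Delta$, $d=r-1$, and $L=\lceil(3E)^{1/d}\rceil$. Add a state with zero history and derivative $J_0+J_\phi$. The new dynamics have bounded norm and can be evaluated in polynomial time.

The peak values of the added state in the two cases differ by at least $\gamma E\delta^2$. By (2), this is at least $E^{-1/\beta-o(1)}$. The assumed algorithm would separate the cases in time $\exp(E^{1-\eta/\beta+o(1)})$, which is a contradiction. ∎

## 7 Conclusion

Occupation measures of DDEs admit polynomial-size convex descriptions for all systems exactly when the delays are commensurate. For two incommensurate delays, the worst-case growth exponent is $1/3$ for both LPs and SDPs. For input-driven systems with delays of Roth type, it is $(r-1)/(r+1)$.

Two questions remain open. For history-driven systems with three or more incommensurate delays we have proved only lower bounds, since a discontinuous history can then be compared with itself at several independent shifts. We also do not know the exponent in a prescribed small state dimension.

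## Appendix A: Proof of the Rank Bound

This appendix proves Lemma 5.2. The test functional and degree reduction follow [10], and the use of smoothing was prompted by the bound in [12]. Expectations are uniform unless stated otherwise. For matrix-valued functions, $\|A\|_2^2=\mathbb E\|A\|_F^2$.

### A.1 The Instance

Choose $E=K_0V$ triples of distinct variables and their signs independently at random, with $K_0$ a large constant. Chernoff and union bounds show that, with high probability, $|\mathcal I|\le E/4$ everywhere and each variable occurs at most $\log V$ times.

By the theorem of Grigoriev and Schoenebeck [22, 23], with high probability there are also an integer $u\ge V/C$ and a function $D:\{\pm1\}^V\to\mathbb R$ such that

$$\mathbb ED=1,\qquad\mathbb E[D\mathcal I]=E,\qquad\mathbb E[Dq^2]\ge0\quad\text{whenever }\deg q\le u.\tag{11}$$

Discard the Fourier terms of $D$ above degree $2u$. The remaining coefficients lie in $[-1,1]$ by (11), so $|D|\le2^V$.

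Suppose that $M_{b,\xi}=\operatorname{tr}(F_bG(\xi))$ is a PSD factorization of minimal size $\varrho$. We rescale it as in [14, 24]. Let $Z$ maximize the determinant on the convex hull of the $G(\xi)$. Minimality gives $Z\succ0$, and optimality gives $\operatorname{tr}(Z^{-1}G(\xi))\le\varrho$. Since $M\le1$, we also have $\operatorname{tr}(F_bZ)\le1$. After a congruence we may therefore assume

$$\operatorname{tr}F_b\le1,\qquad\operatorname{tr}G(\xi)\le\varrho.$$

### A.2 Smoothing

Let $\mathsf N_s$ be the noise operator that multiplies Fourier terms of degree $k$ by $e^{-sk}$. It has the form $\mathsf N_sA(\xi)=\mathbb E_{\xi'}A(\xi')$, where $\xi'$ is obtained from $\xi$ by independent sign flips.

**Lemma A.1.** *If $H$ is PSD-valued, then $H'=\mathsf N_sH-(\mathsf N_sH^{1/2})^2$ is PSD-valued and $\|H'\|_2^2\le\frac23\|H\|_2^2$.*

*Proof.* Put $A=H^{1/2}$. The matrix $H'(\xi)$ is the variance of $A(\xi')$, so

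$$0\preceq H'(\xi)\preceq\mathsf N_sH(\xi),\qquad H'(\xi)\preceq\mathbb E_{\xi'}(A(\xi')-A(\xi))^2.$$

Any PSD matrices $A_1,A_2$ satisfy $\|(A_1-A_2)^2\|_F\le\|A_1^2-A_2^2\|_F$. Indeed, in an eigenbasis of $A_1-A_2$ with eigenvalues $\lambda_i$, we have $(A_1^2-A_2^2)_{ii}=\lambda_i(A_1+A_2)_{ii}$ and $(A_1+A_2)_{ii}\ge|\lambda_i|$.

The Frobenius norm is monotone on PSD matrices. Jensen's inequality now gives

$$\|H'\|_2^2\le\mathbb E\|H(\xi')-H(\xi)\|_F^2\le2\|H\|_2^2-2\|\mathsf N_sH\|_2^2\le2\|H\|_2^2-2\|H'\|_2^2.\qquad∎$$

Take $j=8V$ and $s=1/(12j)$. Define $H_0=G$, $B_i=\mathsf N_sH_i^{1/2}$ and $H_{i+1}=\mathsf N_sH_i-B_i^2$. Then

$$\mathsf N_{1/12}G=H_j+\sum_{i<j}\mathsf N_{(j-1-i)s}(B_i^2).\tag{12}$$

Lemma A.1 gives $\|H_j\|_2\le(2/3)^{4V}\varrho$. Moreover, $\|H_i^{1/2}\|_2^2=\mathbb E\operatorname{tr}H_i\le\varrho$ for every $i$.

### A.3 Degree Reduction

Define $\mathcal L(H)=\mathbb E_{b,\xi}\big[D(\xi_b)\operatorname{tr}(F_bH(\xi))\big]$. Since $\mathcal I$ is homogeneous of degree three,

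$$\mathcal L(\mathsf N_{1/12}G)=\tfrac12-e^{-1/4}\le-\tfrac14,\qquad|\mathcal L(H_j)|\le2^V(2/3)^{4V}\varrho.\tag{13}$$

Consider one term $\mathsf N_t(B_i^2)$ of (12). By self-adjointness,

$$\mathcal L(\mathsf N_t(B_i^2))=\mathbb E_{b,\xi}\big[(\mathsf N_tD)(\xi_b)\,\|F_b^{1/2}B_i(\xi)\|_F^2\big].$$

The function $\mathsf N_tD$ is bounded by $2^V$. It retains the positivity in (11), because $\mathsf N_t(q^2)$ is an average of squares of polynomials of the same degree as $q$.

For fixed $b$, split $B_i=B'+B''$. Here $B''$ collects the Fourier sets $\alpha$ that contain at least $u$ of the coordinates $(v,b_v)$. Conditioning on all other coordinates shows that $B'$ alone contributes a nonnegative amount. The remaining terms contribute at least $-3\cdot2^V\|B_i\|_2\|B''\|_2$.

A union bound over sets of $u$ variables shows that a given $\alpha$ is collected in $B''$ with probability at most $(|\alpha|/|\mathcal A|)^u/u!$. Its squared Fourier coefficient in $B_i$ is $e^{-2s|\alpha|}$ times the one in $H_i^{1/2}$. Since $e^{-x}x^u/u!\le1$ for $x\ge0$,

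$$\mathbb E_b\|B''\|_2^2\le(2s|\mathcal A|)^{-u}\varrho\le(V/48)^{-u}\varrho.$$

Each of the $j$ terms in the sum in (12) therefore has $\mathcal L$-value at least $-3\cdot2^V(V/48)^{-u/2}\varrho$. Combining this with (13) gives

$$\tfrac14\le\varrho\,\Big((32/81)^V+24V\,2^V(V/48)^{-u/2}\Big).$$

Since $u\ge V/C$, the bracket is $o(2^{-V})$. Hence $\varrho\ge2^V$ for all large $V$. ∎
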